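# The Price of Public Minibatches in Differentially Private and Fair Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair learning needs demographic data, and a common remedy is to require differential privacy (DP) for the sensitive attribute alone. Stochastic algorithms for this task keep their noise small by assuming that nobody knows who is in each minibatch. Yet the features that identify a minibatch are the ones left unprotected. We ask what can be learned when the minibatches are *public*.

We first show that the issue is real: run with its published noise, the DP-FERMI algorithm of Lowy, Gupta and Razaviyayn can return a model that reveals a person's attribute with probability 0.95. We then find the optimal rate for public minibatches, for every batch size and dimension, when the fair objective satisfies the Polyak–Łojasiewicz condition. The bounds match up to constants under concentrated DP, and up to a factor $\ln(1/\delta)$ under $(\epsilon,\delta)$-DP. With $n$ records, $d$ parameters and batch size $m$, *no algorithm beats randomized response* by more than a constant factor while $m\ln(en/m)\le\min\{d,\epsilon^2n\}$. One secret bit of memory removes the whole loss. Our lower bounds allow overlapping, adaptively chosen batches and any number of rounds. As a byproduct, every unbiased estimator of a mean in this model can be replaced by a non-interactive Gaussian mechanism with the same batches and covariance.

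## 1 Introduction

An organization that wants a non-discriminatory model must usually consult attributes such as race or sex, which it may be forbidden to disclose or even to hold. Jagielski et al. (2019) proposed to protect these attributes with differential privacy and to treat the other features as public. Lowy, Gupta and Razaviyayn (2023), henceforth LGR, brought this approach to minibatch training. Their algorithm, DP-FERMI, penalizes the exponential Rényi mutual information (ERMI) between predictions and attributes. It adds noise scaled to the part of the gradient that depends on the attributes.

That noise level relies on privacy amplification by subsampling, which requires each minibatch to stay secret. When only the attribute is protected, secrecy can fail in two ways. The party that holds the features may be the one that draws the batch. And the loss gradient, a function of public data, may show who was drawn. This raises a question: *how well can a fair model be trained from minibatches whose members are known?*

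Existing work does not answer it. Mahloujifar et al. (2025) observed that attribute-level privacy is not always amplified by subsampling, and they restored amplification with a second, secret batch. That leaves open whether a better algorithm could do without secrets. The lower bounds we know for local and federated privacy fix a partition of the records among the parties, whereas minibatches overlap and can be chosen adaptively. Appendix A discusses related work further.

**Our Contributions:** We answer the question for algorithms that keep no secret state between steps.

1. *Exposed minibatches can destroy privacy.* The attribute-privacy theorem of LGR is false as stated, even if only the returned model is published (Theorem 3.1).
2. *Optimal rates.* We give matching upper and lower bounds for both privacy notions considered by LGR (Theorems 3.2 and 3.3). For large batches, our algorithm groups people by their public gradients. This gains a logarithmic factor, which is also optimal.
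3. *One secret bit suffices.* A secret batch of size one, or a single secret bit of memory, recovers the rate of unrestricted algorithms (Proposition 3.4).

A byproduct of the lower bound is that *interaction does not help unbiased estimation*, for any public features and any family of allowed batches (Theorem 3.5).

| Algorithms | Protected data | Optimal squared gradient norm |
|---|---|---|
| Unrestricted, or one secret bit | attribute | $\min\{d/(\epsilon n)^2,\ 1/(\epsilon n)\}$ |
| Public batches, $m\ln(en/m)\le\min\{d,\epsilon^2n\}$ | attribute | $1/(\epsilon^2n)$ |
| Public batches, any $m$ | attribute | $r_m$, defined in (2) |
| Public batches, any $m$ | all features | $d/(\epsilon^2nm)$ |

*Table 1: Rates under concentrated DP and the Polyak–Łojasiewicz condition, each capped at 1. The unrestricted rate is familiar from convex optimization (Bassily et al., 2014; Ghazi et al., 2024).*

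## 2 Problem Setting and Preliminaries

The data set is $Z=\{(x_i,s_i,y_i)\}_{i=1}^n$, with features $x_i$, sensitive attributes $s_i\in\{\pm1\}$ and labels $y_i\in\{\pm1\}$. A model with parameter $\theta\in\mathbb R^d$ predicts $\pm1$ with probability $\mathcal F_\pm(x,\theta)=(1\pm f(x,\theta))/2$. A bar denotes an average over the records. For binary variables ERMI is the squared correlation, so the FERMI objective is

$$\Phi(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,x_i,y_i)+\lambda R\big(\bar s,\bar f,\overline{sf}\big),\qquad R(U_1,U_2,U_3)=\frac{(U_3-U_1U_2)^2}{(1-U_1^2)(1-U_2^2)}.\tag{1}$$

Like LGR, we measure error by $\mathbb E\|\nabla\Phi(\hat\theta)\|^2$.

**Definition 2.1 (Privacy).** Two data sets are *attribute-adjacent* if they differ in one $s_i$, and *adjacent in all features* if they differ in one record. Let $P,P'$ be the output laws on any adjacent pair. An algorithm is $(\epsilon,\delta)$-DP if $P(O)\le e^\epsilon P'(O)+\delta$ for all events $O$. It is *$\epsilon$-concentrated* ($\epsilon^2/2$-zCDP) if the Rényi divergences satisfy $D_\alpha(P\|P')\le\alpha\epsilon^2/2$ for all $\alpha>1$.

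We use the following facts from Bun and Steinke (2016).

- Under adaptive composition, the squares of the concentration parameters add.
- An $(\epsilon,0)$-DP algorithm is $\epsilon$-concentrated. So is the Gaussian mechanism with sensitivity $\Delta$ and standard deviation $\Delta/\epsilon$.
- Changing two records at most doubles the parameter.
- For $\epsilon\le1$ and $\delta\le1/e$, an $\epsilon/(2\sqrt{\ln(1/\delta)})$-concentrated algorithm is $(\epsilon,\delta)$-DP.

**Definition 2.2 (Public-minibatch algorithm).** The algorithm runs for any finite number $T$ of rounds. In round $t$, the history $h_{t-1}=(o_1,\dots,o_{t-1})$ determines a batch $B_t\subseteq[n]$ with $|B_t|\le m$. The message $o_t$ is an arbitrary function of $h_{t-1}$, the records in $B_t$, and fresh randomness. The output is a function of $h_T$, and privacy is required of $h_T$. Under attribute privacy, every step may also use all the $(x_i,y_i)$.

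Rounds with empty batches supply public randomness, so random batches are included. There is no per-round privacy budget. The definition also covers secret sampling within a public pool of $m$ records, and secret memory that is erased after every $m$ records read.

**Assumption 2.3.**

1. We have $\ell=\ell_0+\frac\nu2\|\theta\|^2$ with $\nu\in[0,1]$, $\ell_0\ge0$ and $\ell_0(0,x,y)\le1$. For all $(x,y)$, both $\ell_0$ and $f$ are 1-Lipschitz in $\theta$ with 1-Lipschitz gradients.
2. Both groups, and at every $\theta$ both predicted classes, have frequency at least $\rho$. That is, $|\bar s|,|\bar f|\le1-2\rho$.

We call $\Phi$ *PL* (Polyak–Łojasiewicz) if $\|\nabla\Phi\|^2\ge2\kappa(\Phi-\inf\Phi)$ everywhere. Throughout, $\epsilon\le1$ and $1\le m\le n$. Except in Theorem 3.1, we fix $\lambda\in(0,1]$, $\rho\in(0,\frac12)$ and $\kappa\in(0,\frac12]$, and $\lesssim$ hides constants depending only on them.

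## 3 Private Fair ERM from Public Minibatches

We begin with DP-FERMI. It maintains a dual matrix $W_t$ by noisy ascent and projection onto a set $\mathcal W$, and it updates

$$\theta_{t+1}=\theta_t-\frac{\eta_\theta}{m}\sum_{i\in B_t}\Big[\nabla\ell(\theta_t,x_i,y_i)+\lambda\big(\nabla_\theta\widehat\psi_i(\theta_t,W_t)+u_t\big)\Big],\qquad u_t\sim\mathcal N(0,\sigma_\theta^2I).$$

Here $B_t$ is a uniformly random batch and $\widehat\psi_i$ is recalled in Appendix B. A uniformly random iterate is returned.

Theorem 3.3 of LGR assumes that $\mathcal F$ is $L_\theta$-Lipschitz and that the entries of $W_t$ are bounded by $D$. It asserts $(\epsilon,\delta)$-DP for the attributes when

$$T\ge\frac{\epsilon n^2}{4m^2},\qquad \sigma_\theta^2\ge\frac{16L_\theta^2D^2T\ln(1/\delta)}{\epsilon^2n^2\rho},$$

together with a similar condition on the dual noise. The loss does not enter these conditions.

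**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Suppose*

$$\delta\le1/e,\qquad m\le \frac{c\,\epsilon^2n}{\ln(1/\delta)},\qquad 0<\lambda\le c\sqrt{\frac{\epsilon}{\ln(1/\delta)\ln n}}.$$

*Then there are a two-parameter model, a smooth 3-Lipschitz loss, two data sets differing only in $s_1$, and parameters meeting LGR's conditions, such that $s_1$ can be read from the output of DP-FERMI with probability at least $0.95$. In particular, the output is not $(1,\frac12)$-DP.*

The proof is in Appendix B. The loss gradient signals when person 1 is sampled, and the iterates keep a tally of those steps. The example needs $\lambda$ to be logarithmically small, and its smoothness constant depends on $n$ and $\lambda$. It refutes the noise calibration. It does not contradict LGR's asymptotic convergence rate, which treats those quantities as constants.

### 3.1 Optimal Rates for Public Minibatches

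Put $N=\epsilon^2nm$ and $\Lambda=\ln(en/m)$, and define

$$r_m=\min\left\{1,\ \frac1{\epsilon^2n},\ \frac1N+\min\Big\{\frac d{N\Lambda},\frac1{\sqrt{N\Lambda}}\Big\}\right\},\qquad r_m^{\rm all}=\min\Big\{1,\frac dN\Big\}.\tag{2}$$

The gradient of (1) depends on the attributes only through an average $v=\frac1n\sum_is_i\phi_i$ of public vectors $\phi_i$. Our method is gradient descent, with $v$ estimated either by randomized response or by Algorithm 1. The latter forms batches of people whose vectors point in a common direction.

> **Algorithm 1: Directional batching**
>
> 1. **Input:** public unit vectors $\phi_1,\dots,\phi_n\in\mathbb R^{d'}$, batch size $m$, budget $\epsilon$.
> 2. Set $q=m/(10n)$. Let $\tau$ satisfy $\mathbb P(\mathcal N(0,1)>\tau)=q$, and let $b$ be the standard normal density at $\tau$.
> 3. Define $B(u)=\{i:\langle\phi_i,u\rangle>\tau\}$ and $J(u)=\lceil|B(u)|/m\rceil$.
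> 4. Choose finitely many directions $u_j$, with probabilities $\pi_j>0$, under which $\mathbb 1_{i\in B(u)}$ and $u\mathbb 1_{i\in B(u)}$ (for all $i$) and $J(u)uu^\top$ have the same means as under $u\sim\mathcal N(0,I)$.
> 5. Split each $B(u_j)$ into $J(u_j)$ batches of size at most $m$. For each batch, publish the sum of its attributes plus $\mathcal N(0,4q/(\epsilon^2\pi_j))$. Let $Y_j$ be the total published for direction $j$.
> 6. Form $\frac1{nb}\sum_j\pi_jY_ju_j$. Add independent Gaussian noise to raise its covariance to $\frac{40}N\big(\frac2{\tau^2}I+S\big)$, where $S=\frac1n\sum_i\phi_i\phi_i^\top$.
> 7. **Return** the projection of the result onto $\{\frac1n\sum_ia_i\phi_i:|a_i|\le1\}$.

**Theorem 3.2 (Privacy and utility).** *Grant Assumption 2.3. There are public-minibatch algorithms with batch size $m$, $\epsilon$-concentrated for the attributes, that achieve*

$$\mathbb E\|\nabla\Phi(\hat\theta)\|^2\lesssim r_m\ \text{ if $\Phi$ is PL},\qquad \mathbb E\|\nabla\Phi(\hat\theta)\|^2\lesssim\sqrt{r_m}\ \text{ in general}.$$

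*The same holds for privacy of all features, with $r_m^{\rm all}$ in place of $r_m$. Under $(\epsilon,\delta)$-DP with $\delta\le1/e$, the bounds grow by at most a factor $O(\ln(1/\delta))$.*

The proof is in Appendix C. Our main result is that the PL rates cannot be improved.

**Theorem 3.3 (Lower bound).** *Let $d\ge2$ and $4\mid n$. Consider ridge logistic regression with $\|x\|\le1$:*

$$f(x,\theta)=\tanh(\langle x,\theta\rangle/2),\qquad \ell=\ln(1+e^{-y\langle x,\theta\rangle})+\tfrac12\|\theta\|^2.$$

*Take any public-minibatch algorithm with batch size $m$ that is $\epsilon$-concentrated for the attributes, or $(\epsilon,\delta)$-DP for them with $\delta\le c/n$, where $c=c(\lambda)>0$. There is a data set satisfying Assumption 2.3, with $\Phi$ being $\frac12$-strongly convex, on which*

$$\mathbb E\|\nabla\Phi(\hat\theta)\|^2\gtrsim r_m.$$

*For privacy of all features, the same holds with $r_m^{\rm all}$.*

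We note three consequences.

- If $m\Lambda\le\min\{d,\epsilon^2n\}$, then $r_m=r_1=1/(\epsilon^2n)$. A trusted party that sees $m$ attributes at a time does no better than individuals who randomize their own.
- When $d\le\sqrt{N\Lambda}$, Algorithm 1 has squared error of order $(1+d/\Lambda)/N$. Isotropic Gaussian noise on a fixed partition gives $d/N$.
- With all features private, LGR's rate $\sqrt d/(\epsilon n)$ is unattainable from public batches when $m\ll\sqrt d/\epsilon\ll n$, ignoring logarithms.

Every algorithm is a public-minibatch algorithm with $m=n$, so $r_n$ is the unrestricted optimal rate. Very little secrecy is needed to reach it.

**Proposition 3.4.** *Under attribute privacy, the bounds of Theorem 3.2 with $r_n$ are attained by an algorithm with secret batches of size one and no secret memory. They are also attained with public batches of size one and one secret bit of memory.*

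Theorem 3.3 follows from a general bound for estimation, Theorem D.2. The difficulty is that overlapping batches make the records dependent given the transcript, so the product structure used in local privacy is lost. We decompose the *estimator* instead. In its Doob martingale, only the rounds that contain a person carry that person's influence, and each round contains at most $m$ people. The same idea gives a statement about each fixed instance.

**Theorem 3.5.** *Fix public vectors $\phi_i$ and any family of allowed batches. Suppose a public-minibatch algorithm is $\epsilon$-concentrated for the attributes and unbiased for $\frac1n\sum_is_i\phi_i$ at every $s$. Let $\Sigma$ be its covariance at some $s$, assumed finite. Then a non-interactive Gaussian mechanism on the allowed batches is unbiased, has covariance $\Sigma$ at every $s$, and is $\sqrt{e^{\epsilon^2}-1}$-concentrated.*

The new privacy parameter is $\epsilon(1+O(\epsilon^2))$, so even the leading constant is preserved.

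## 4 Concluding Remarks

We determined what public minibatches cost in private fair learning. The secret batch or secret noise state in existing methods is necessary: without some secret, no choice of batches or number of passes recovers the unrestricted rate in general.

The results have limits. The lower bounds concern privacy of the whole transcript, and hidden iterates count as secret state. Without the PL condition, a gap remains between $r_m$ and $\sqrt{r_m}$. At $m=n$, variance reduction is known to improve on gradient descent (Zhang et al., 2025). We treated binary attributes and labels, and we did not optimize the running time of Algorithm 1.

# Appendix

## A Additional Discussion of Related Work

**Private fair learning.** Mozannar et al. (2020) train on attributes privatized by randomized response. Yaghini et al. (2025) and Zhang et al. (2025) develop stochastic private min-max methods beyond LGR. Ghazi et al. (2024) obtain dimension-free convex rates with public features, using the full data set at each step.

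**Secrecy of the batch.** DP-SGD hides its batches (Abadi et al., 2016), while DP-FTRL keeps a secret noise state (Kairouz et al., 2021). Chua et al. (2024) and Ertan and van Dijk (2026) prove limitations of DP-SGD itself under particular samplers. Closest to our question is Proposition 3 of Mahloujifar et al. (2025), which states that some attribute-private mechanism is not amplified by subsampling. Theorem 3.1 exhibits their phenomenon in the output of DP-FERMI. The idea of a non-convex loss that stores evidence in the iterate appears in Annamalai (2024).

**Interactive lower bounds.** Duchi and Rogers (2019) and Joseph et al. (2019) treat fully interactive local privacy, which is our case $m=1$. Barnes et al. (2020) use Fisher information in that setting. Lowy and Razaviyayn (2023) obtain the $\sqrt{nm}$ scaling for fixed disjoint silos of size $m$, under a compositionality condition. Trust graphs (Ghazi et al., 2025) allow overlap, but with fixed neighborhoods and secret messages.

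**Borrowed techniques.** The integration by parts in Theorem D.2 is the fingerprinting or score argument (Dwork et al., 2015; Cai et al., 2023). Our addition is Lemma D.1, which localizes it to batches. The thresholds in Algorithm 1 are inspired by the spherical-cap randomizers of Bhowmick et al. (2018) and Asi et al. (2022). Its last step is the projection mechanism of Nikolov et al. (2013). Nikolov and Tang (2024) proved Gaussian optimality among unbiased mechanisms without batch constraints.

## B DP-FERMI: Failure of Privacy

*Proof of Theorem 3.1.* Taking $c$ small forces $n$ to be large. With $p_r$ the frequency of group $r$, the functions of LGR are

$$\widehat\psi_i(\theta,W)=-\sum_{r,j}W_{rj}^2\,\mathcal F_j(x_i,\theta)+\frac2{\sqrt{p_{s_i}}}\sum_jW_{s_ij}\,\mathcal F_j(x_i,\theta)-1.$$

**Data and model.** Split records $2,\dots,n$ as evenly as possible into two types. One has $s=+1$ and $\mathcal F_+\equiv\frac34$. The other has $s=-1$ and $\mathcal F_+\equiv\frac14$. Person 1 has a feature value of their own, with

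$$\mathcal F_+(x_1,\theta)=\frac12-\frac{\sin(4\pi\theta^{(1)})}{8\pi}.$$

For every $\theta$, the dual maximizer is within $O(1/n)$ of $W^\circ=\frac{\sqrt2}4\begin{pmatrix}3&1\\1&3\end{pmatrix}$. Substituting $\mathcal F_-=1-\mathcal F_+$ gives

$$\frac{\partial\widehat\psi_1}{\partial\mathcal F_+}=-\sum_r(W_{r+}^2-W_{r-}^2)+\frac{2(W_{s_1+}-W_{s_1-})}{\sqrt{p_{s_1}}},$$

which equals $2s_1+O(1/n)$ at $W^\circ$. Let $\mathcal W$ be a ball of small constant radius around $W^\circ$ on which $s_1\,\partial\widehat\psi_1/\partial\mathcal F_+\in[1,3]$. It contains all the dual maximizers. We use only that $W_0=0$ and $W_t\in\mathcal W$ for $t\ge1$, so the dual noise and step size are irrelevant.

Take $L_\theta=1$, $D=2$, $\rho=\frac13$, $T=\lceil\epsilon n^2/(4m^2)\rceil$, and the smallest permitted $\sigma_\theta$. With $\varsigma=m\sigma_\theta$ and $q=m/n$,

$$\frac{48\ln(1/\delta)}\epsilon\le\varsigma^2\le\frac{96\ln(1/\delta)}\epsilon,\qquad \frac{qT}{\varsigma^2}=\frac{\epsilon^2n}{192\,m\ln(1/\delta)}\ge\frac1{192c}.\tag{3}$$

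**Loss.** Let $h$ round each coordinate to the nearest integer, and set

$$\nabla\ell(\theta,x,y)=\frac{\theta-h(\theta)-e_2}m-\frac12\mathbb 1_{x=x_1}e_1.$$

Replace $h$ by a smooth monotone version that differs from it only within distance $\gamma$ of the half-integers. The resulting field is separable, hence a gradient, and has norm at most 3. Cutting off each coordinate outside $[-1,T+2]$ makes the loss bounded and does not affect the event considered below.

The iterates have densities. So for small $\gamma$, the runs with exact and smoothed rounding agree with probability at least $0.99$, and we may analyze exact rounding.

**Dynamics.** Take $\theta_0=0$ and $\eta_\theta=m$. Let $b_t=\mathbb 1_{1\in B_t}$ and $g_t=\partial\widehat\psi_1(\theta_t,W_t)/\partial\theta^{(1)}$, so that $|g_t|\le\frac32$. The update becomes

$$\theta_{t+1}=h(\theta_t)+e_2+\tfrac12b_te_1-\lambda(b_tg_te_1+mu_t).$$

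We have $T\le n^2$ and $\lambda\varsigma\le10c/\sqrt{\ln n}$. Hence, with probability at least $0.99$, the last term has both coordinates at most $\frac1{12}$ in absolute value at every step.

On this event, $\theta_t^{(2)}$ rounds to $t$, and $\theta_t^{(1)}$ is within $\frac1{12}$ of $\frac12\mathbb Z$. Thus $\cos(4\pi\theta^{(1)}_t)\ge\frac12$, which gives $s_1g_t\le-\frac14$ for $t\ge1$. The integer $K_t=h(\theta_t^{(1)})$ satisfies

$$K_{t+1}=K_t+b_t\,\mathbb 1\{g_t+mu_t^{(1)}<0\}.$$

Therefore

$$K_t\ge\sum_{j=1}^{t-1}b_j\mathbb 1\{mu_j^{(1)}<\tfrac14\}\ \text{ if }s_1=+1,\qquad K_t\le1+\sum_{j=1}^{t-1}b_j\mathbb 1\{mu_j^{(1)}<-\tfrac14\}\ \text{ if }s_1=-1.$$

Unconditionally, the summands are i.i.d. Bernoulli with means $q(\frac12\pm\omega)$, where $\omega\ge1/(12\varsigma)$.

**Attack.** Round the returned iterate to $(K_t,t)$ and guess $s_1=\operatorname{sign}(K_t-qt/2)$. With probability at least $0.99$, the returned index has $t\ge T/100$. For such $t$, (3) makes $qt\omega^2$ as large as we wish by the choice of $c$. In each case the mean of the bound on $K_t$ lies on the correct side of $qt/2$ by at least $qt\omega-1\ge qt\omega/2$, and its variance is at most $qt$. Chebyshev's inequality gives error probability at most $4/(qt\omega^2)\le0.01$. The four failure probabilities sum to less than $0.05$. ∎

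## C Upper Bounds: Privacy and Utility

**Lemma C.1.** *Algorithm 1 is well defined and $\epsilon$-concentrated. Its output $\hat v$ satisfies*

$$\mathbb E\|\hat v-v\|^2\lesssim\frac1N+\min\Big\{\frac{d'}{N\Lambda},\frac1{\sqrt{N\Lambda}}\Big\}.$$

*Proof.* The mean of an integrable random vector in $\mathbb R^k$ is a convex combination of at most $k+1$ of its values (the Carathéodory–Richter theorem). So step 4 is possible, and it uses only public data.

For standard Gaussian $u$,

$$\mathbb E\,\mathbb 1_{i\in B(u)}=q,\qquad \mathbb E\,u\mathbb 1_{i\in B(u)}=b\phi_i,\qquad \mathbb E\,uu^\top\mathbb 1_{i\in B(u)}=qI+\tau b\,\phi_i\phi_i^\top.$$

Changing $s_i$ moves one published sum by 2 for each $j$ with $i\in B(u_j)$. By the first identity, the squared privacy parameter is $\sum_j\mathbb 1_{i\in B(u_j)}\epsilon^2\pi_j/q=\epsilon^2$.

By the second identity, the estimate in step 6 is unbiased. The third, with $J(u)\le1+|B(u)|/m$, gives $\mathbb E\,J(u)uu^\top\preceq2I+(\tau b/q)S$. Since $b\ge\tau q$, the covariance before the extra noise is

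$$\frac{4q}{\epsilon^2n^2b^2}\,\mathbb E\,J(u)uu^\top\preceq\frac{40}N\Big(\frac2{\tau^2}I+S\Big).$$

So step 6 is possible. Its error can be written $z_1+z_2$, with independent $z_1\sim\mathcal N(0,\sigma^2I)$ and $z_2\sim\mathcal N(0,40S/N)$, where $\sigma^2=80/(N\tau^2)$. Note that $\operatorname{tr}S=1$.

Projection does not increase the error, so $\mathbb E\|\hat v-v\|^2\le d'\sigma^2+40/N$. It also satisfies $\|\hat v-v\|^2\le\langle z_1+z_2,\hat v-v\rangle$, which implies

$$\|\hat v-v\|^2\le2\langle z_1,\hat v-v\rangle+\|z_2\|^2\le\frac4n\sum_i|\langle z_1,\phi_i\rangle|+\|z_2\|^2.\tag{4}$$

The right side has mean at most $4\sigma+40/N$. Finally, $\tau\ge1$ and $q$ is at least the normal density at $\tau+1$. Hence $\Lambda\le\ln(1/q)\le3\tau^2$. ∎

*Proof of Theorem 3.2.* Write $r(\epsilon)$ for the relevant rate in (2). For $\epsilon'\le\epsilon$ we have $r(\epsilon')\le(\epsilon/\epsilon')^2r(\epsilon)$.

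**One gradient.** Let $U=(\bar s,\bar f,\overline{sf},\overline{\nabla f},\overline{s\nabla f})$. The regularizer has gradient $\lambda(\partial_2R\cdot U_4+\partial_3R\cdot U_5)$. This is an $O(1)$-Lipschitz function of $U$ on the convex set

$$\mathcal U=\{|U_1|,|U_2|\le1-2\rho,\ \ |U_3|,\|U_4\|,\|U_5\|\le1\},$$

which contains the true $U$. It follows also that $\Phi$ is $\beta$-smooth for a constant $\beta\ge1$, and that $0\le\inf\Phi\le\Phi(0)\lesssim1$.

Under attribute privacy, only $(U_1,U_3,U_5)=\frac1n\sum_is_i(1,f,\nabla f)(x_i,\theta)$ is private. Dividing by $\sqrt3$ and appending one coordinate turns the public vectors into unit vectors in $\mathbb R^{d+3}$. With budget $\epsilon'$, we use whichever of three estimators has the best bound:

- the constant zero;
- Algorithm 1;
- randomized response, which publishes a sign with mean $\tanh(\epsilon'/2)s_i$ for each person and, after rescaling, has squared error at most $5/(\epsilon'^2n)$.

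If all features are private, append the mean of $\nabla\ell_0$ to $U$. Split the data into $\lceil n/m\rceil$ fixed batches and publish each batch sum with Gaussian noise of variance $O(1/\epsilon'^2)$ per coordinate. The squared error is $O(d/(\epsilon'^2nm))$.

In either case, project onto $\mathcal U$, and project the estimated mean of $\nabla\ell_0$ onto the unit ball. This gives an estimate $\nabla\Phi(\theta)+e$ with $\mathbb E\|e\|^2\lesssim r(\epsilon')$, conditionally on the past.

**Descent.** Run $k$ steps $\theta_t=\theta_{t-1}-(\nabla\Phi(\theta_{t-1})+e_t)/\beta$ from $\theta_0=0$, with budgets satisfying $\sum_t\epsilon_t^2\le\epsilon^2$. Privacy follows by composition. Smoothness gives

$$\Phi(\theta_t)\le\Phi(\theta_{t-1})+\frac{\|e_t\|^2-\|\nabla\Phi(\theta_{t-1})\|^2}{2\beta}.$$

In general, take $k=\lceil r(\epsilon)^{-1/2}\rceil$ and $\epsilon_t=\epsilon/\sqrt k$. A uniformly chosen iterate among $\theta_0,\dots,\theta_{k-1}$ has expected squared gradient $\lesssim1/k+kr(\epsilon)\lesssim\sqrt{r(\epsilon)}$.

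In the PL case, put $\gamma=1-\kappa/\beta$ and $\epsilon_t^2=(1-\sqrt\gamma)\gamma^{(k-t)/2}\epsilon^2$. Then

$$\mathbb E\Phi(\theta_k)-\inf\Phi\lesssim\gamma^k+\sum_{t=1}^k\gamma^{k-t}r(\epsilon_t)\le\gamma^k+\frac{r(\epsilon)}{(1-\sqrt\gamma)^2}.$$

Choose $k$ with $\gamma^k\le r(\epsilon)$ and use $\|\nabla\Phi\|^2\le2\beta(\Phi-\inf\Phi)$. For $(\epsilon,\delta)$-DP, replace $\epsilon$ by $\epsilon/(2\sqrt{\ln(1/\delta)})$. ∎

*Proof of Proposition 3.4.* It suffices to estimate $v$ with squared error $\lesssim\min\{1,d'/(\epsilon n)^2,1/(\epsilon n)\}$. Let $k=\lfloor\epsilon^2n^2/4\rfloor$, and return zero if $k=0$. Otherwise repeat the following $k$ times. Draw a public $u\sim\mathcal N(0,I)$ and a secret uniform index $i$, and publish a sign $Y$ with mean $\frac12s_i\operatorname{sign}\langle\phi_i,u\rangle$.

Given $u$, each value of $Y$ has probability at least $\frac14$, and one attribute changes this by at most $1/(2n)$. Each repetition is therefore $(2/n,0)$-DP, and the whole is $\epsilon$-concentrated.

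The vector $\sqrt{2\pi}\,Yu$ has mean $v$ and second moment $2\pi I$. Average the $k$ copies and project as in step 7. The argument around (4), with $z_2=0$, uses only second moments and gives squared error $\lesssim\min\{d'/k,1/\sqrt k\}$.

For the second claim, scan the records in a public order. At record $i$, overwrite the secret bit with that person's random sign with probability $1/i$. The final bit has the law of $Y$. ∎

## D Lower Bounds

We first prove a general bound for estimation and then apply it to FERMI.

### D.1 Estimation from Overlapping Public Batches

Fix a public-minibatch algorithm, a data set $Z$ and a function $g$ of the transcript. For a history $h_t$, let $M_t(h_t)$ be the mean of $g$ when the algorithm continues from $h_t$ using $Z$. Put $\Delta_t=M_t-M_{t-1}$. For bounded $g$, these are defined on all histories, including those that are impossible under $Z$.

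**Lemma D.1 (Localization).** *Let $Z'$ differ from $Z$ only in the private data of a set $I$ of records. Let $P,P'$ be the transcript laws and $\mathbb E,\mathbb E'$ their expectations. For real-valued $g$, set*

$$V=\mathbb E\sum_t\mathbb 1\{B_t\cap I\ne\emptyset\}\,\Delta_t^2.$$

1. *If $g\in L^2(P)$ and $\chi^2(P'\|P)<\infty$, then $|\mathbb E'g-\mathbb Eg|\le\sqrt{\chi^2(P'\|P)\,V}$.*
2. *If $|g|\le b$ and $P,P'$ satisfy the $(\epsilon,\delta)$-DP inequality in both directions, then $|\mathbb E'g-\mathbb Eg|\le(e^\epsilon-1)\sqrt{5V}+10b\delta$.*

*Proof.* Let $A_t=\sum_{j\le t}\mathbb 1\{B_j\cap I\neq\emptyset\}\Delta_j$. This is a $P$-martingale with $\mathbb EA_T=0$ and $\mathbb EA_T^2=V$. When $B_t$ misses $I$, the message $o_t$ has the same conditional law under both data sets. In those rounds, $\Delta_t$ has conditional mean zero under $P'$ as well.

For part 1, $P'\ll P$, and every $\Delta_t$ is $P'$-integrable by Cauchy–Schwarz. Hence $\mathbb E'g-\mathbb Eg=\mathbb E'A_T=\mathbb E[A_T(dP'/dP-1)]$. Apply Cauchy–Schwarz again.

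For part 2, $A_T$ need not be bounded in terms of $b$, so we stop it. Let $\sigma$ be the first $t$ with $|A_t|>b$, or $T$ if there is none. Put

$$G=A_\sigma+M_T-M_\sigma.$$

Since $|M_t|\le b$, we have $|G|\le5b$. Moreover,

$$g-\mathbb Eg-G=\sum_t\mathbb 1\{t\le\sigma,\ B_t\cap I=\emptyset\}\,\Delta_t.$$

Each indicator is determined by $h_{t-1}$, so this sum has mean zero under both laws. Thus $\mathbb EG=0$ and $\mathbb E'g-\mathbb Eg=\mathbb E'G$. Orthogonality of increments and the maximal inequality give

$$\mathbb EG^2\le V+4b^2\,P\big(\max_t|A_t|>b\big)\le5V.$$

Integrating the DP inequalities over the level sets of the positive and negative parts of $G$ gives $|\mathbb E'G-\mathbb EG|\le(e^\epsilon-1)\mathbb E|G|+10b\delta$. ∎

In the next theorem, the unknown data are divided into $k$ disjoint *units* of at most two records each. A batch meets at most $m$ units, and we write $i\in B_t$ when it meets unit $i$. Changing one unit gives laws with $\chi^2\le e^{4\epsilon^2}-1$ in the concentrated case, and laws satisfying $(2\epsilon,4\delta)$-DP in the other case. Setting $\delta=0$ in the concentrated case, Lemma D.1 gives

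$$|\mathbb E'g-\mathbb Eg|\lesssim\epsilon\sqrt V+b\delta.\tag{5}$$

For a function of signs, $\partial_i$ denotes half the difference between its values with the $i$-th sign set to $+1$ and to $-1$.

**Theorem D.2.** *Let $\vartheta$ be a function of the data with values in the unit ball of $\mathbb R^{d'}$. Suppose an $\epsilon$-concentrated or $(\epsilon,\delta)$-DP public-minibatch algorithm estimates $\vartheta$ with mean squared error at most $\alpha^2$ on every input.*

*(a) Let unit $i$ hold a sign $\xi_i$. Let $v_1,\dots,v_k$ be unit vectors with $\sum_{i\in B}v_iv_i^\top\preceq KI$ whenever $|B|\le m$. If $\langle v_i,\partial_i\vartheta\rangle\ge\gamma/k$ for all $i$ and $\xi$, then*

$$\gamma\lesssim\alpha\big(\sqrt{d'}+\epsilon\sqrt{kK}\big)+k\delta.$$

*(b) Let unit $i$ hold $\zeta_i\in\{\pm1\}^{d'}$. If $\partial_{ij}\vartheta_j\ge\gamma/(k\sqrt{d'})$ for all $i,j$ and $\zeta$, then*

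$$\gamma\lesssim\alpha\big(1+\epsilon\sqrt{km/d'}\big)+k\delta.$$

*Proof.* Project the estimate onto the unit ball and call it $g$. Let $\bar g$ be its mean as a function of the data, so that $\|\vartheta-\bar g\|\le\alpha$. At every data set, the vector increments of $g$ satisfy $\mathbb E\sum_t\|\Delta_t\|^2\le\alpha^2$. Draw $\mu\sim\mathcal N(0,I_{d'})$, and let $c_0=\mathbb E\operatorname{sech}^2\mu_1>0$.

(a) Fix $\xi$, and apply (5) to $\langle v_i,g\rangle$ with unit $i$ flipped. The corresponding quantities $V_i$ satisfy

$$\sum_iV_i=\mathbb E\sum_t\sum_{i\in B_t}\langle v_i,\Delta_t\rangle^2\le K\alpha^2.$$

By Cauchy–Schwarz, for every $\xi$,

$$\sum_i|\langle v_i,\partial_i\bar g(\xi)\rangle|\lesssim\epsilon\alpha\sqrt{kK}+k\delta.\tag{6}$$

Given $\mu$, now draw the $\xi_i$ independently with means $\tanh\langle v_i,\mu\rangle$. The derivative of $\mathbb EF(\xi)$ with respect to the mean of $\xi_i$ is $\mathbb E\,\partial_iF(\xi)$. Gaussian integration by parts therefore gives

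$$\alpha\sqrt{d'}\ge\mathbb E\langle\mu,\vartheta-\bar g\rangle=\mathbb E\sum_i\operatorname{sech}^2(\langle v_i,\mu\rangle)\,\langle v_i,\partial_i\vartheta-\partial_i\bar g\rangle.$$

The terms in $\vartheta$ sum to at least $c_0\gamma$, and (6) bounds the terms in $\bar g$.

(b) Given $\mu$, draw the $\zeta_{ij}$ independently with means $p_j=\tanh\mu_j$. Conditionally on $\mu$, we have $(1-p_j^2)\mathbb E\,\partial_{ij}F=\mathbb E(\zeta_{ij}-p_j)F$. The same integration by parts gives

$$\alpha\sqrt{d'}\ge c_0\gamma\sqrt{d'}-\sum_i\mathbb E\langle\zeta_i-p,\bar g(\zeta)\rangle.$$

Let $\zeta^{(i)}$ be $\zeta$ with row $i$ replaced by a conditionally independent copy $\zeta_i'$. The $i$-th summand equals $\mathbb E\langle\zeta_i'-p,\bar g(\zeta^{(i)})-\bar g(\zeta)\rangle$.

Condition on $\mu,\zeta,\zeta_i'$, and apply (5) at $\zeta$ to $\langle\zeta_i'-p,g\rangle$, which is bounded by $2\sqrt{d'}$. The increments $\Delta_t$ do not depend on $\zeta_i'$, whose conditional covariance is at most $I$. Averaging gives

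$$\sum_i\mathbb EV_i\le\mathbb E\sum_t\sum_{i\in B_t}\|\Delta_t\|^2\le m\alpha^2.$$

So the summands total $\lesssim\epsilon\alpha\sqrt{km}+k\delta\sqrt{d'}$. Divide by $\sqrt{d'}$. ∎

### D.2 Proof of Theorem 3.3

Let $k=n/4$ and $1\le d'\le d-1$. Write $\theta=(\theta^0,w)\in\mathbb R\times\mathbb R^{d'}$. Any remaining coordinates enter only the ridge term and can be ignored. Fix a small absolute constant $a\le0.1$. The records $(x,s,y)$ are:

- $k$ copies each of $(e_0,+1,+1)$ and $(-e_0,-1,-1)$;
- for each $i\le k$, a unit consisting of $(av_i,\xi_i,+1)$ and $(-av_i,-\xi_i,+1)$, where $v_i\in\mathbb R^{d'}$ and $\|v_i\|\le1$.

Then $\bar s=0$ and $\bar f\equiv0$, so Assumption 2.3 holds. With $\omega_i=a\langle v_i,w\rangle/2$,

$$\Phi=\tfrac12\|\theta\|^2+\tfrac12\ln(1+e^{-\theta^0})+\frac2n\sum_i\ln(2\cosh\omega_i)+\lambda Q^2,\qquad Q=\tfrac12\tanh\frac{\theta^0}2+\frac2n\sum_i\xi_i\tanh\omega_i.$$

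We extend these formulas to $\xi_i\in[-1,1]$.

**Lemma D.3.** *The function $\Phi$ is $\frac12$-strongly convex, and its minimizer has $\|w^*\|\le1$. For small enough $a$ there is an absolute $c_1>0$ such that*

$$-\Big\langle v_i,\frac{\partial w^*}{\partial\xi_i}\Big\rangle\ge\frac{c_1\lambda}n\ \text{ when }\|v_i\|=1,\qquad -\frac{\partial w_j^*}{\partial v_{ij}}\ge\frac{c_1\lambda}n\ \text{ when }\xi_i=1.$$

*Proof.* We have $|Q|\le1$, $\|\nabla Q\|\le\frac12$ and $\|\nabla^2Q\|\le\frac14$. So the Hessian $H$ of $\Phi$ satisfies $\frac12I\preceq H\preceq\frac94I$.

Take the inner product of $\nabla_w\Phi=0$ with $w^*$. The $\ln\cosh$ terms contribute nonnegatively, so $\|w^*\|\le2\lambda\|\nabla_wQ\|\le\lambda a/2$. Hence $|\omega_i|\le\lambda a^2/4$ at the minimizer.

Stationarity in $\theta^0$ reads

$$\frac1{2(1+e^{\theta^0})}=\theta^0+\frac{\lambda Q}2\operatorname{sech}^2\frac{\theta^0}2.$$

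If $\theta^0\le0.1$, the left side exceeds $0.23$, while $Q\le0.03$ and the right side is below $0.12$. So $\theta^0>0.1$, and $Q\ge\frac12\tanh(0.05)-a^2/8\ge0.02$ at the minimizer.

Next,

$$\frac{\partial\Phi}{\partial\xi_i}=\frac{4\lambda}nQ\tanh\omega_i,\qquad \frac{\partial\Phi}{\partial v_{ij}}=\frac{aw_j}n\big(\tanh\omega_i+2\lambda\xi_iQ\operatorname{sech}^2\omega_i\big).$$

By the bounds on $w^*$ and $\omega_i$, the $\theta$-gradients of both expressions at the minimizer have the form $\frac{2\lambda a}n(Qu+O(a))$. Here $u=v_i$ in the first case and $u=e_j$ in the second, and $O(a)$ is a vector of norm at most an absolute constant times $a$.

By the implicit function theorem, each quantity in the lemma equals

$$\frac{2\lambda a}n\big\langle u,H^{-1}(Qu+O(a))\big\rangle\ge\frac{2\lambda a}n\Big(\frac49\cdot0.02-O(a)\Big).$$

Choose $a$ so that the bracket is positive. ∎

*Proof of Theorem 3.3.* Strong convexity gives $\|\hat w-w^*\|\le2\|\nabla\Phi(\hat\theta)\|$. It therefore suffices to bound from below the worst-case mean squared error $\alpha^2$ for estimating $\vartheta=-w^*$.

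**Attribute privacy.** We first fix the public features. An $m\times d'$ matrix of independent random signs has operator norm at most $C(\sqrt m+\sqrt{d'}+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). Apply this with $t^2=m\Lambda+1$ to each of the $\binom nm\le e^{m\Lambda}$ sets of $m$ rows of an $n\times d'$ sign matrix. Normalizing the rows and keeping $k$ of them yields unit vectors $v_i$ with

$$K\lesssim\min\{m,\ 1+m\Lambda/d'\}.$$

The signs $\xi_i$ affect only the sensitive attributes. Integrating Lemma D.3 over $\xi_i\in[-1,1]$ shows that Theorem D.2(a) applies with $\gamma=c_1\lambda/4$. For $\delta\le c/n$, the term $k\delta$ is absorbed, leaving

$$\alpha^{-2}\lesssim d'+\min\{N,\ \epsilon^2n+N\Lambda/d'\}.$$

Use the better of $d'=1$ and $d'=\min\{d-1,\lceil\sqrt{N\Lambda}\rceil\}$. This gives

$$\alpha^{-2}\lesssim1+\epsilon^2n+\min\Big\{N,\ \frac{N\Lambda}d+\sqrt{N\Lambda}\Big\}\lesssim\frac1{r_m}.$$

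**Privacy of all features.** Take $d'=d-1$, $\xi_i=1$ and $v_i=\zeta_i/\sqrt{d'}$. Integrating Lemma D.3 over $\zeta_{ij}\in[-1,1]$ shows that Theorem D.2(b) applies with $\gamma=c_1\lambda/4$. Hence $\alpha^{-2}\lesssim1+N/d\lesssim1/r_m^{\rm all}$. ∎

### D.3 Proof of Theorem 3.5

Form the increments $\Delta_t$ of the estimator at the given $s$. For each allowed batch $B$, put

$$\Sigma_B=\mathbb E\sum_t\mathbb 1\{B_t=B\}\Delta_t\Delta_t^\top,\qquad S_i=\sum_{B\ni i}\Sigma_B.$$

Then $\sum_B\Sigma_B=\Sigma$. Let $\chi^2=e^{\epsilon^2}-1$. Unbiasedness and Lemma D.1(1) give, for every vector $u$,

$$\frac2n|\langle u,\phi_i\rangle|\le\chi\sqrt{u^\top S_iu}.$$

Thus $\phi_i$ lies in the range of $S_i$, and $\phi_i^\top S_i^+\phi_i\le n^2\chi^2/4$, where $S_i^+$ is the pseudoinverse. Set $a_{iB}=\Sigma_B^{1/2}S_i^+\phi_i/n$. Then

$$\sum_{B\ni i}\Sigma_B^{1/2}a_{iB}=\frac{\phi_i}n,\qquad\sum_{B\ni i}\|a_{iB}\|^2\le\frac{\chi^2}4.$$

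These coefficients are now fixed, whatever the input. For each $B$, independently publish $Y_B=\sum_{i\in B}s_ia_{iB}+\mathcal N(0,I)$, and return $\sum_B\Sigma_B^{1/2}Y_B$. This estimate is unbiased and has covariance $\Sigma$. The joint sensitivity of the published sums is at most $\chi$, so the mechanism is $\chi$-concentrated. ∎

## E Societal Impacts

A system that protects only demographic attributes, and claims amplification by subsampling, should check that its computations on public data do not reveal its batches. Our attack uses a constructed loss and does not show that any deployed model has leaked. Where neither the batches nor any state can be kept secret, Theorem 3.3 shows that randomized response has the optimal worst-case rate for small batches. It also spares people from entrusting their attributes to anyone.
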